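# On the cardinalities of the optimal solution sets of constrained ℓ₀ regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained $\ell_0$ problem has a finite optimal solution set at one critical noise level for each sparsity. Zhang and Li bounded its cardinality $N_k$ at sparsity $k$ by $\binom nk$. We ask which sequences of cardinalities can occur together. For almost every $m\times n$ matrix with $m\le n$, and for every nonzero data vector whose sparsest exact representations have $s$ nonzero entries, we prove that
$$(m-s)N_s+\sum_{k=1}^{s-1}(N_k-1)\le m-1 .$$
Conversely, for the same matrix and each attainable pair $(s,N_s)$, every sequence $N_1,\dots,N_{s-1}$ allowed by this inequality is attained by some data vector. We also show that every matrix of rank $m$ admits, at each sparsity $1\le k<m$, data with at least $m$ optimal solutions. Hence the smallest worst-case number of best $k$-term approximations over such matrices is exactly $m$.

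## 1. Introduction

In sparse reconstruction one observes $b=Ax+\eta$, where $A\in\mathbb R^{m\times n}$ is known and $\eta$ is noise, and looks for an $x$ with few nonzero entries. Let $\|x\|_0$ count these entries. For a noise level $\sigma\ge0$, the constrained $\ell_0$ problem is
$$\min\{\|x\|_0:\ \|Ax-b\|_2\le\sigma\}.\tag{1.1}$$
Two companion problems are
$$\min\{\|Ax-b\|_2:\ \|x\|_0\le k\}\tag{1.2}$$
and
$$\min\{\|x\|_0+\lambda\phi(\|Ax-b\|_2):\ x\in\mathbb R^n\},\tag{1.3}$$
where $\lambda>0$ and $\phi$ is continuous and strictly increasing with $\phi(0)=0$. Throughout, $2\le m\le n$ and $A$ has rank $m$.

Zhang and Li [10] describe the optimal solutions of (1.1) and (1.3) through one sequence of sets $\Omega_0,\dots,\Omega_L$. These are the optimal solution sets of (1.1) at finitely many critical noise levels. At every other $\sigma<\|b\|_2$ the optimal solution set is infinite [10, Theorem 6.6]. The set of sparsity $k$ has at most $\binom nk$ elements [10, Corollary 6.2]. This bound treats each set separately, and it leads to our question: *for a given matrix, which sequences $(\sharp\Omega_0,\dots,\sharp\Omega_L)$ occur as $b$ varies?*

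Earlier work considers one problem at a time. Nikolova [7] proves uniqueness for the least squares penalty problem when $A$ and $b$ are both generic and the weight on $\|x\|_0$ is large enough. Abo Khamis, Gilbert, Ngo and Rudra [1] study the number of optimal solutions of (1.2) for the worst $b$. They prove that it is at least $k+1$, give $k+1$ as its minimum over $\mathbb R^{m\times n}$, and conjecture a trade-off between this number and the ratio $m/n$ [1, Section 4].

For exact representations, the generalized Singleton bound of list decoding [8] is attained by generic codes, as shown by Brakensiek, Gopi and Makam [2]. In our notation, distinct solutions of $Ax=b\ne0$ satisfy $\sum(m-\|x\|_0)\le m-1$ when $A$ is generic. In geometry, transversality bounds the number of nearest points on a generic hypersurface [5, 9]. The sets of sparse combinations of columns, however, are singular, nested, and built from the same vectors, so they cannot be perturbed independently.

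This paper has three main results.

- For almost every $A$ and every $b\neq0$, all the cardinalities together satisfy one linear inequality (Theorem 3.4). It contains the bound of [2] for generic real matrices as its noiseless part.
- For each such $A$, this inequality is the only restriction on the cardinalities at positive noise levels (Theorems 4.8 and 4.9). In particular, among data with no representation by fewer than $m$ columns, a sequence $(N_1,\dots,N_{m-1})$ of positive integers occurs if and only if $\sum(N_k-1)\le m-1$.
- For every $A$ of rank $m$ and $1\le k<m$, problem (1.2) has at least $m$ optimal solutions for some $b$, and this is best possible (Theorem 4.5). Thus a value $k+1<m$ in [1] requires a rank-deficient matrix, and for fixed $m$ there is no trade-off with $n$.

Section 2 fixes notation. Section 3 proves the inequality, and Section 4 proves the existence results. Section 5 gives examples and Section 6 concludes. Two technical lemmas are proved in the Appendix.

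## 2. The optimal solution sets of problem (1.1)

This section indexes the sets of [10] by sparsity and records their basic properties.

Let $a_1,\dots,a_n$ be the columns of $A$. A *column span* is a subspace $V_S:=\operatorname{span}\{a_j:j\in S\}$, and we write $V_x:=V_{\operatorname{supp}(x)}$. Put
$$\Sigma_k:=\{Ax:\|x\|_0\le k\},\qquad e_k(b):=\operatorname{dist}(b,\Sigma_k),\qquad s(b):=\min\{k:b\in\Sigma_k\}.$$
Let $M_k(b)$ be the optimal solution set of (1.2), let $N_k(b):=\sharp M_k(b)$, and let $r_x:=b-Ax$.

**Lemma 2.1.** *If $1\le k<s(b)$ and $x\in M_k(b)$, then $Ax\notin\Sigma_{k-1}$, $r_x\perp V_x$, and $\langle r_x,b\rangle=e_k(b)^2$. Moreover, $e_0(b)>e_1(b)>\dots>e_{s(b)}(b)=0$.*

*Proof.* The vector $Ax$ is the orthogonal projection of $b$ onto every column span of dimension at most $k$ that contains it. This gives the two relations for $r_x$. If $Ax\in V_S$ with $\sharp S<k$, then $r_x\perp V_{S\cup\{j\}}$ for every $j$. Hence $r_x=0$, contrary to $k<s(b)$. The strict inequalities follow. ∎

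Consequently, for $k\le s(b)$, the set $M_k(b)$ is the optimal solution set of (1.1) at $\sigma=e_k(b)$. In [10, Definition 2.2] we have $L=s(b)$ and $\Omega_i=M_{L-i}(b)$.

We say that $A$ has *full spark* if any $m$ of its columns are independent. For such $A$, define
$$R(b):=\{x:Ax=b,\ \|x\|_0\le m-1\},\qquad W(b):=\bigcap_{x\in R(b)}V_x,$$
with $W(b)=\mathbb R^m$ when $R(b)$ is empty.

**Lemma 2.2.** *Let $A$ have full spark. Then:*

1. *$W(b)$ is the intersection of all column spans containing $b$.*
2. *If $b'\in W(b)$, then $W(b')\subseteq W(b)$, with equality when $b'$ is close to $b$.*
3. *If $W(b')=W(b)$, then $s(b')=s(b)=:s$ and $N_s(b')=N_s(b)$.*

*Proof.* A proper column span containing $b$ contains $V_x$ for some $x\in R(b)$. This gives Item 1. Item 2 follows because the column spans are closed and finite in number. In Item 3, $b$ and $b'$ lie in the same spans $V_S$. The number $s(b)$ is the least size of such an $S$, and $N_s(b)$ counts the sets $S$ of that size. ∎

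## 3. An inequality for the cardinalities

In this section we show that, for almost every matrix, the ties at all sparsity levels impose independent conditions on $b$.

**Definition 3.1.** A *balanced relation* at $b\ne0$ consists of reals $\alpha_x$, for $x\in M_k(b)$ and $1\le k<s(b)$, and vectors $u_x\in V_x^\perp$, for $x\in R(b)$, such that
$$\sum_{x\in M_k(b)}\alpha_x=0\ \text{ for each }k,\qquad \sum_x\alpha_xr_x+\sum_xu_x=0.\tag{3.1}$$
The matrix $A$ is *regular* if it has full spark and every balanced relation, at every $b\neq0$, is identically zero.

We use three standard facts [3]. Sets defined by first-order formulas over the reals are semialgebraic. A semialgebraic set with empty interior has a closure of measure zero. If the projection of a semialgebraic set has nonempty interior, then the projection has a $C^1$ section over some nonempty open set.

**Lemma 3.2.** *Outside a closed set of measure zero, $A$ has full spark and every balanced relation, at every $b\neq 0$, satisfies*
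$$\sum_x\alpha_xr_xx^\top+\sum_xu_xx^\top=0.\tag{3.2}$$

*Proof.* Full spark fails only on a proper algebraic set. Under full spark, each $x$ in Definition 3.1 is determined by its support $S$, since its nonzero part is $(A_S^\top A_S)^{-1}A_S^\top b$.

Fix the value of $s(b)$ and the lists of supports occurring in $R(b)$ and in the sets $M_k(b)$, $k<s(b)$. There are finitely many choices. The pairs $(A,b)$ that have these lists and admit a balanced relation violating (3.2) form a semialgebraic set. It suffices to show that its projection to the space of matrices has empty interior.

Otherwise there is a $C^1$ section $b=b(A)$ on an open set, and all the vectors $x$ are $C^1$ functions of $A$ with fixed supports. Differentiate in an arbitrary direction $H\in\mathbb R^{m\times n}$, denoting derivatives by dots. Since $A\dot x\in V_x$,
$$\langle r_x,\dot b-Hx\rangle=e_k\dot e_k\quad(x\in M_k(b)),\qquad \langle u_x,\dot b-Hx\rangle=0\quad(x\in R(b)).$$
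Multiply the first equations by $\alpha_x$ and add all the equations. By (3.1),
$$\sum\alpha_x\langle r_x,Hx\rangle+\sum\langle u_x,Hx\rangle=0.$$
As $H$ is arbitrary, every balanced relation at $b(A)$ satisfies (3.2), a contradiction. ∎

**Proposition 3.3.** *All matrices outside a closed set of measure zero are regular.*

*Proof.* Let $A$ be as in Lemma 3.2 and consider a balanced relation. Multiplying (3.2) on the right by $A^\top$ gives $\sum\alpha_xr_x(b-r_x)^\top+\sum u_xb^\top=0$. By (3.1),
$$\sum_x\alpha_xr_xr_x^\top=0.\tag{3.3}$$

Let $I:=\{x:\alpha_x\ne0\}$. Suppose that $I$ has $t$ elements and meets $h$ of the sets $M_k(b)$. By (3.1), $t\ge2h$. Let $D$ be the span of the differences $r_x-r_y$ with $x,y\in I$ of equal sparsity. By Lemma 2.1, $D\subseteq b^\perp$.

We shall use the following consequence of Sylvester's rank inequality: if $Q$ has $t$ columns and $Q\operatorname{diag}(\alpha_x)_{x\in I}Q^\top=0$, then $2\operatorname{rank}Q\le t$.

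*Step 1: there is no nonzero relation with all $u_x=0$.* Otherwise choose one with $I$ minimal. The relations of this kind supported on $I$ then form a line, so $\dim D=t-h-1$.

Let $Q$ have columns $(1,r_x)$, $x\in I$. By (3.1) and (3.3), $2\operatorname{rank}Q\le t$. The column space of $Q$ contains $\{0\}\times D$. The map $(\beta,r)\mapsto(\beta,\langle r,b\rangle)$ annihilates this subspace and sends the columns to $h$ distinct points $(1,e_k^2)$. Therefore
$$\operatorname{rank}Q\ge t-h-1+\min\{h,2\}.$$
If $h\ge2$, we obtain $t\le2h-2$, which is impossible. If $h=1$, we obtain $t=2$, so $I=\{x,y\}$ and $r_x=r_y\neq0$. Then (3.2) gives $r_x(x-y)^\top=0$, which is also impossible.

*Step 2: every relation has $I=\emptyset$.* If $I\ne\emptyset$, Step 1 gives $\dim D=t-h$. Since $\langle r_x,b\rangle>0$, the matrix with columns $r_x$, $x\in I$, has rank at least $t-h+1$. Now (3.3) again gives $t\le2h-2$.

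*Step 3: all $u_x$ vanish.* Otherwise choose a nonzero relation $\sum u_x=0$ with the fewest nonzero terms. There are at least two such terms, and by minimality every linear dependence among them is a multiple of this one. Column $j$ of (3.2) is the dependence $\sum x_ju_x=0$. Thus $x_j$ has the same value for all $x$ with $u_x\ne0$. This holds for every $j$, so these vectors $x$ coincide, a contradiction. ∎

We can now state the inequality.

**Theorem 3.4.** *Let $A$ be regular, $b\ne0$ and $s=s(b)$. Then:*

1. *$W(b)^\perp=\bigoplus_{x\in R(b)}V_x^\perp$, so that $\dim W(b)=m-\sum_{x\in R(b)}(m-\|x\|_0)$.*
2. *Fix $x^k\in M_k(b)$ for $1\le k<s$. The vectors $r_x-r_{x^k}$, where $x\in M_k(b)\setminus\{x^k\}$ and $1\le k<s$, are linearly independent modulo $W(b)^\perp$.*
3. *$\sum_{k=1}^{s-1}(N_k(b)-1)\le\dim W(b)-1$. In particular,*
$$(m-s)N_s(b)+\sum_{k=1}^{s-1}(N_k(b)-1)\le m-1.\tag{3.4}$$

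*Proof.* A failure of Item 1 or Item 2 would give a nonzero balanced relation. The vectors in Item 2 and the space $W(b)^\perp$ all lie in $b^\perp$, which gives the first inequality of Item 3. For (3.4), note that $M_s(b)\subseteq R(b)$ when $s<m$. ∎

By [10, Theorem 3.8], finitely many critical values of $\lambda$ divide $(0,\infty)$ into open intervals on which the optimal solution set of (1.3) is constant. The bounded intervals give sets $M_k(b)$ with distinct $k<s(b)$. This yields a bound for the whole penalty path.

**Corollary 3.5.** *Let $A$ be regular, and let $\nu_1,\nu_2,\dots$ be the numbers of optimal solutions of (1.3) on these bounded intervals. Then $\sum_i(\nu_i-1)\le m-1$ for every $b$ and $\phi$.*

## 4. Existence of data with prescribed cardinalities

In this section we prove the converse of Theorem 3.4. The data with too few optimal solutions will be covered by symmetric open sets with small overlap. As in Ky Fan's covering theorem [4], such sets cannot cover a sphere.

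The difficulty is that an uncovered point might lie in $\Sigma_{k-1}$, where many $k$-dimensional spans tie for a trivial reason. We therefore absorb enough of these points into the cover, one sparsity level at a time, without increasing its overlap. The topological tools are barycentric refinement and the Borsuk–Ulam theorem; see [6].

### 4.1. Labelled families

In this subsection $A$ need not be regular. Fix a subspace $W$ of dimension $d\ge2$ and an integer $s\ge2$ with $W\not\subseteq\Sigma_{s-1}$. Let $X$ be the unit sphere of $W$.

For $1\le k<s$, choose a basis of columns in each $k$-dimensional column span. Let $\mathcal C_k$ be the set of closed orthants of these bases. Their union is $\Sigma_k$. Let $\mathcal K$ be the finite family of cones
$$W\cap C_1\cap\dots\cap C_q,\qquad q\ge1,\quad C_i\in\mathcal C_1\cup\dots\cup\mathcal C_{s-1}.$$
Each of these cones is closed, convex and pointed, lies in $\Sigma_{s-1}$, and has dimension at most $d-1$. For $z\in X\cap\Sigma_{s-1}$, let $K(z)$ be the smallest member of $\mathcal K$ containing $z$.

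**Definition 4.1.** A *labelled family* is a finite set of labels with a fixed-point-free involution $\ell\mapsto-\ell$, together with open sets $O_\ell\subseteq X$ and cones $K_\ell\in\mathcal K$, such that
$$O_{-\ell}=-O_\ell,\qquad K_{-\ell}=-K_\ell,\qquad O_\ell\cap O_{-\ell}=\emptyset.$$
A label $\ell$ is *active* at $b$ if $b\in O_\ell$. The *order* is the largest number of labels active at one point. The family is *anchored* at $z$ if $z\in\overline{O_\ell}$ implies $z\in K_\ell$ for every $\ell$.

For $b\notin\Sigma_k$, let $N_k^*(b)$ be the number of $k$-dimensional column spans at distance $e_k(b)$ from $b$. By Lemma 2.1, $N^*_k(b)\le N_k(b)$, with equality under full spark.

**Lemma 4.2.** *For $1\le k<s$ and $c\ge0$, there is a labelled family of order at most $c$ that is anchored on $X\cap\Sigma_k$ and covers $\{b\in X\setminus\Sigma_k:N_k^*(b)\le c\}$.*

*Proof.* As labels take the nonempty sets $\tau\subseteq\mathcal C_k$ with $\sharp\tau\le c$ and $\tau\cap(-\tau)=\emptyset$. Put $K_\tau:=W\cap\bigcap_{C\in\tau}C$ and
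$$O_\tau:=\Big\{b\in X:\ \max_{C\in\tau}\operatorname{dist}(b,C)<\min\Big\{2e_k(b),\ \min_{C\in\mathcal C_k\setminus\tau}\operatorname{dist}(b,C)\Big\}\Big\}.$$
The labels active at a point are nested. Hence there are at most $c$ of them, and no two are opposite.

If $z\in\overline{O_\tau}\cap\Sigma_k$, then $\operatorname{dist}(z,C)\le2e_k(z)=0$ for all $C\in\tau$. This proves anchoring.

Finally, let $b\in X\setminus\Sigma_k$ with $N_k^*(b)\le c$. By Lemma 2.1, each nearest span has exactly one orthant at distance $e_k(b)$ from $b$. These orthants form a label that is active at $b$. ∎

The next lemma absorbs sparse points into a family. It is proved in Appendix 7.1.

**Lemma 4.3.** *Let a labelled family of order at most $g$ be anchored on a set $Z=-Z\subseteq X\cap\Sigma_{s-1}$. Then there is a labelled family with the following properties.*

1. *It covers $Z$ and every point covered by the given family.*
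2. *At each point, the cones of the active labels are totally ordered by inclusion. Moreover, either at most $g$ labels are active, or these cones have a common point in $Z$.*
3. *It is anchored at each $w\in X\cap\Sigma_{s-1}$ such that the given family is anchored at $w$ and $K(w)\cap Z=\emptyset$.*

**Lemma 4.4.** *Suppose that at each point of $X$, either at most $d-1$ labels of a labelled family are active, or the cones of the active labels are nonzero and totally ordered by inclusion. Then the family does not cover $X$.*

*Proof.* Choose a linear map $T:W\to\mathbb R^{d-1}$ whose kernel is spanned by a vector outside $\Sigma_{s-1}$. Choose $y_\ell\in K_\ell$ with $y_{-\ell}=-y_\ell$, and with $y_\ell\neq0$ whenever $K_\ell\neq\{0\}$. Put $v_\ell:=Ty_\ell$.

Consider a set of labels whose cones are nonzero and totally ordered. Every convex combination of their vectors $y_\ell$ is a nonzero point of the largest cone, since that cone is pointed. Such a point lies in $\Sigma_{s-1}$, and hence not in $\ker T$. Thus the convex hull of the corresponding $v_\ell$ avoids $0$.

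These finitely many conditions survive small perturbations. Perturb the $v_\ell$, keeping $v_{-\ell}=-v_\ell$, so that any $d-1$ or fewer of them with no two labels opposite are independent. If the family covered $X$, then
$$b\mapsto\sum_\ell\operatorname{dist}(b,X\setminus O_\ell)\,v_\ell$$
would be a continuous odd map from $S^{d-1}$ to $\mathbb R^{d-1}\setminus\{0\}$. By the Borsuk–Ulam theorem, no such map exists. ∎

### 4.2. One sparsity level, for every matrix

**Theorem 4.5.** *Let $1\le k<m$. For every $A$ of rank $m$ there is $b\notin\Sigma_k$ with $N_k(b)\ge N_k^*(b)\ge m$. Consequently, for every $n\ge m$,*
$$\min_{\operatorname{rank}A=m}\ \max_{b\ne0}N_k(b)=m.$$

*Proof.* Take $W=\mathbb R^m$ and $s=m$. Suppose that $N_k^*\le m-1$ outside $\Sigma_k$. Apply Lemma 4.2 with $c=m-1$, and then Lemma 4.3 with $Z=X\cap\Sigma_k$. The resulting family covers $X$, contrary to Lemma 4.4.

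For the upper bound, let $A$ be regular. If $k<s(b)$, then $N_k(b)\le m$ by (3.4). Otherwise $M_k(b)\subseteq R(b)$, and $\sharp R(b)\le m-1$ by Item 1 of Theorem 3.4. ∎

### 4.3. All sparsity levels, for regular matrices

Now let $A$ be regular and fix $b_0\ne0$. Put $W:=W(b_0)$, $d:=\dim W$ and $s:=s(b_0)$. Then $W\subseteq\Sigma_s$ and $W\not\subseteq\Sigma_{s-1}$. In particular $d\le s$, and Section 4.1 applies when $d\ge2$.

Regularity lets us restore the order after an application of Lemma 4.3. The proof is in Appendix 7.2.

**Lemma 4.6.** *In Lemma 4.3, suppose also that $g\le d-1$ and that $\dim K(z)\ge d-g$ for every $z\in Z$. Then there is a labelled family of order at most $g$ with Properties 1 and 3.*

**Proposition 4.7.** *Let $d\ge2$, and let $c_1,\dots,c_{s-1}$ be nonnegative integers with sum $d-1$. Then some $b\in W\setminus\Sigma_{s-1}$ satisfies $N_k(b)\ge c_k+1$ for all $1\le k<s$.*

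*Proof.* For $1\le k<s$, put $g_k:=c_k+\dots+c_{s-1}$ and
$$\begin{aligned}
U_k&:=\{b\in X\setminus\Sigma_k:\ N_k(b)\le c_k\},\\
B_k&:=\{z\in X\cap\Sigma_k:\ \dim K(z)\ge d-g_k\},\\
E_k&:=(X\cap\Sigma_k)\setminus B_k.
\end{aligned}$$
Also put $g_s:=0$, $B_s:=\emptyset$ and $E_s:=X\cap\Sigma_{s-1}$. Then $E_k\subseteq E_{k+1}$ and $B_k\setminus E_{k+1}\subseteq B_{k+1}$.

For $k=s,s-1,\dots,1$, we construct a labelled family $\mathcal O_k$ of order at most $g_k$ that is anchored on $E_k$ and covers $U_l\cup B_l$ for $k\le l<s$. Let $\mathcal O_s$ be empty.

Given $\mathcal O_{k+1}$, adjoin to it the family of Lemma 4.2 for $k$ and $c_k$. The union has order at most $g_k$ and is anchored on $E_{k+1}\cap\Sigma_k$. Apply Lemma 4.6 with $g=g_k$ and $Z=B_k\cap E_{k+1}$, and call the result $\mathcal O_k$. It has the required order and covers the required sets. If $w\in E_k$ and $z\in K(w)\cap X$, then $K(z)\subseteq K(w)$, so $\dim K(z)<d-g_k$. Thus $K(w)\cap Z=\emptyset$, and $\mathcal O_k$ is anchored on $E_k$. This completes the construction.

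The family $\mathcal O_1$ has order at most $d-1$. By Lemma 4.4, it misses a point $b\in X$. Let $j:=s(b)\le s$. For $1\le l<j$ we have $b\notin\Sigma_l\cup U_l$, so $N_l(b)\ge c_l+1$. It remains to show that $j=s$.

Suppose that $j<s$. Each orthant containing $b$ has a face that contains $b$ in its relative interior, and this face spans $V_x$ for some $x\in R(b)$. Also $W(b)\subseteq W$. Hence $K(b)$ contains a neighborhood of $b$ in $W(b)$. By Theorem 3.4,
$$\dim K(b)\ge\dim W(b)\ge1+\sum_{l<j}c_l=d-g_j.$$
Thus $b\in B_j$, which is covered by $\mathcal O_1$. This is a contradiction. ∎

**Theorem 4.8.** *Let $A$ be regular, and let $W$, $d$, $s$ be as above. For positive integers $t_1,\dots,t_{s-1}$, the set*
$$\{b:\ W(b)=W,\ \ N_k(b)=t_k\text{ for }1\le k<s\}$$
*is nonempty if and only if $\sum_k(t_k-1)\le d-1$. In that case it is a smooth manifold of dimension $d-\sum_k(t_k-1)$.*

*Proof.* Necessity follows from Lemma 2.2 and Theorem 3.4.

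We next describe the neighborhood of any $b$ with $W(b)=W$. At nearby points $b'\in W$ we have $W(b')=W$, and only supports that are optimal at $b$ can be optimal at $b'$. With $x^k$ as in Theorem 3.4, put
$$\psi_x(b'):=\operatorname{dist}(b',V_x)^2-\operatorname{dist}(b',V_{x^k})^2,\qquad x\in M_k(b)\setminus\{x^k\},\quad 1\le k<s.$$
The gradient of $\psi_x$ at $b$ is $2(r_x-r_{x^k})$. By Item 2 of Theorem 3.4, the map $(\psi_x)_x$, restricted to $W$, is a submersion near $b$. Its zero set consists of the nearby points with the same cardinalities as $b$. This proves the statement about the manifold.

Setting some of the $\psi_x$ equal to zero and the others slightly positive, we can also lower the numbers $N_k(b)$, simultaneously, to any smaller positive values. So it suffices to prove existence when $\sum_k(t_k-1)=d-1$.

If $d=1$, take $b=b_0$. Otherwise take $b$ from Proposition 4.7 with $c_k=t_k-1$. Then $s(b)=s$ and
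$$d-1\le\sum_{k=1}^{s-1}(N_k(b)-1)\le\dim W(b)-1\le d-1.$$
Hence $W(b)=W$ and $N_k(b)=t_k$ for every $k$. ∎

This answers the question of the introduction.

**Theorem 4.9.** *Let $A$ be regular, let $1\le s\le m$, and let $t_1,\dots,t_s$ be positive integers. There is $b$ with $s(b)=s$ and $N_k(b)=t_k$ for $1\le k\le s$ if and only if both of the following hold:*

- *(a) $(m-s)t_s+\sum_{k=1}^{s-1}(t_k-1)\le m-1$.*
- *(b) Some $b_1$ has $s(b_1)=s$ and $N_s(b_1)=t_s$.*

*For $s=m$, condition (b) means $t_m=\binom nm$. For $s<m$, condition (b) follows from (a) whenever $n\ge st_s$, and in particular whenever $t_s=1$ or $n\ge(m-1)^2$.*

*Proof.* Necessity follows from (3.4). Write $t=t_s$ and assume (a) and (b). Let $S_1,\dots,S_t$ be the supports in $M_s(b_1)$, and put $W:=\bigcap_iV_{S_i}$. Then
$$\dim W\ge m-t(m-s)\ge1.\tag{4.1}$$
Choose $b_0\in W$ outside every column span that does not contain $W$. Then $W(b_0)=W$, and every column span containing $b_0$ contains $b_1$. Hence $s(b_0)=s$ and $N_s(b_0)=t$. Theorem 4.8 and Lemma 2.2 now give the required $b$.

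The statement for $s=m$ follows from full spark. Finally, let $s<m$ and $n\ge st$, and assume (a). Take disjoint sets $S_1,\dots,S_t$ of size $s$, and define $W$ and $b_0$ as before. Since $b_0\ne0$, its representations supported in the sets $S_i$ are distinct. Comparing (4.1) with Item 1 of Theorem 3.4 shows that they form all of $R(b_0)$ and that each has exactly $s$ nonzero entries. This proves (b). Note also that (a) gives $st\le(m-1)^2$. ∎

## 5. Illustrations

We give one explicit instance and then examine the hypotheses.

**Example 5.1.** For $m=s=3$, the pairs $(N_1,N_2)$ with equality in (3.4) are $(3,1)$, $(2,2)$ and $(1,3)$. Take
$$A=\begin{bmatrix}1&0&153\\0&1&672\\0&0&104\end{bmatrix}.$$
The best single columns maximize the scores
$$|b_1|,\qquad |b_2|,\qquad |153b_1+672b_2+104b_3|/697.$$
The best pairs minimize the residuals
$$|b_3|,\qquad |13b_2-84b_3|/85,\qquad |104b_1-153b_3|/185.$$
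All three pairs occur. Noninteger entries in the table are rounded.

| $b^\top$ | scores | residuals | $(N_1,N_2)$ |
|---|---|---|---|
| $(13,13,-16)$ | 13, 13, 13 | 16, 17.80, 20.54 | $(3,1)$ |
| $(-52,52,4)$ | 52, 52, 39.32 | 4, 4, 32.54 | $(2,2)$ |
| $(13,52,4)$ | 13, 52, 53.59 | 4, 4, 4 | $(1,3)$ |

**Example 5.2.** Neither direction of Theorem 4.9 holds for all matrices. For $A=I_m$ and $b=(1,\dots,1)^\top$ we have $N_k=\binom mk$, which violates (3.4) when $m\ge3$.

For the other direction, let the columns of $A$ be the 15 positive roots of the icosahedral reflection group. The roots form one orbit, so a vector lying on no mirror has a unique nearest root. Each mirror is spanned by two roots. Hence $s(b)=3$ forces $N_1(b)=1$.

**Example 5.3.** The existence theorems fail for the $\ell_1$ residual, which is also treated in [10]. Let $n=m\ge3$, and suppose that in each row of $A^{-1}$ the first entry is strictly the largest in modulus. This is a nonempty open condition. The rows are the normals of the hyperplanes forming $\Sigma_{m-1}$. The $\ell_1$-nearest point to $b$ on each hyperplane therefore differs from $b$ only in the first coordinate. Thus there are at most two optimal solutions with $\|x\|_0\le m-1$.

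## 6. Conclusions

For almost every matrix, the cardinalities of the finite optimal solution sets of (1.1) satisfy the single inequality (3.4), and at positive noise levels they satisfy no other restriction. This determines every sequence $(\sharp\Omega_0,\dots,\sharp\Omega_L)$ with $L=m$ or $\sharp\Omega_0=1$, and all sequences when $n=m$ or $n\ge(m-1)^2$. For intermediate $n$, the classification is reduced to the noiseless condition (b) of Theorem 4.9, for which we have not given a closed form. In addition, no matrix of rank $m$ avoids $m$-fold ties at any sparsity $1\le k<m$.

## 7. Appendix: proofs of the covering lemmas

### 7.1. Proof of Lemma 4.3

*Step 1: adding neighborhoods of $Z$.* For $z\in Z$, consider those members of $\mathcal K$ and those sets $\overline{O_\ell}$ that do not contain $z$. They include $-K(z)$. Let $3\varepsilon(z)>0$ be the distance from $z$ to their union, and note that $\varepsilon(-z)=\varepsilon(z)$.

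For each nonzero $K\in\mathcal K$, add a new label with cone $K$ and open set
$$O_K:=\bigcup_{z\in Z,\ K(z)=K}\{b\in X:\|b-z\|_2<\varepsilon(z)\}.$$
These sets cover $Z$.

Suppose that some new label is active at $b$. For each active new label $K$, choose a center $z_K$ of one of its balls containing $b$. Among these centers, let $z$ have the largest radius. Then $\|z-z_K\|_2<2\varepsilon(z)$ and $z_K\in K$, so $z\in K$ by the definition of $\varepsilon(z)$. If an old label $\ell$ is active at $b$, then similarly $z\in\overline{O_\ell}$, and anchoring gives $z\in K_\ell$.

Thus, wherever a new label is active, all active cones have a common point in $Z$. In particular $O_K\cap O_{-K}=\emptyset$, since $K$ is pointed. At all other points, at most $g$ labels are active.

Let $w$ be as in Property 3. Let $b\in O_K$, lying in the ball with center $z$. Since $z\notin K(w)$, we have $\|z-w\|_2\ge3\varepsilon(z)$. Hence
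$$\operatorname{dist}(b,K)\le\varepsilon(z)\le\|b-w\|_2.$$
If $w\in\overline{O_K}$, letting $b\to w$ gives $w\in K$. So the enlarged family is anchored at $w$.

*Step 2: barycentric refinement.* For each label $\ell$ of the enlarged family, put $f_\ell:=\operatorname{dist}(\cdot,X\setminus O_\ell)$. As final labels take the nonempty sets $\tau$ of labels with $\tau\cap(-\tau)=\emptyset$, and put
$$O_\tau:=\Big\{b\in X:\min_{\ell\in\tau}f_\ell(b)>\max_{\ell\notin\tau}f_\ell(b)\Big\},\qquad K_\tau:=\bigcap_{\ell\in\tau}K_\ell.$$

Let $\Lambda$ be the set of labels of the enlarged family that are active at $b$. The sets $\tau$ active at $b$ form a chain of nonempty subsets of $\Lambda$, and this chain includes $\Lambda$ when $\Lambda\ne\emptyset$. So we have a labelled family that covers the same points. At $b$ it has at most $\sharp\Lambda$ active labels, whose cones are nested and contain $\bigcap_{\ell\in\Lambda}K_\ell$. This gives Properties 1 and 2. Finally, $O_\tau\subseteq\bigcap_{\ell\in\tau}O_\ell$, so anchoring is preserved. ∎

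### 7.2. Proof of Lemma 4.6

We first need a property of the cones.

**Lemma 7.1.** *In the setting of Section 4.3, let $K'\subseteq K$ be nonzero members of $\mathcal K$ of equal dimension. Then $K'=K$.*

*Proof.* Choose $b\neq0$ in the relative interior of $K'$. It also lies in the relative interior of $K$.

If an orthant $C$ contains $K$, then so does the smallest face of $C$ containing $b$. This face is $C_x:=\operatorname{cone}\{x_ja_j:1\le j\le n\}$ for some $x\in R(b)$ with $\|x\|_0<s$. The same holds for $K'$. We may therefore write
$$K=W\cap\bigcap_{x\in P}C_x,\qquad K'=W\cap\bigcap_{x\in P'}C_x,$$
where $P\subseteq P'\subseteq R(b)$ and all members of $P'$ have fewer than $s$ nonzero entries. Since $b$ is in the relative interior of each $C_x$, the spans of $K$ and $K'$ are obtained by replacing $C_x$ with $V_x$.

Suppose that $y\in P'\setminus P$. The two spans are equal, so
$$V_y^\perp\subseteq W^\perp+\sum_{x\in P}V_x^\perp.\tag{7.1}$$
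Now $W$ is an intersection of proper column spans containing $b$, possibly of none. Each of them contains $V_x$ for some $x\in R(b)$. Hence $W^\perp=\sum_{x\in R(b)}Y_x$ for some subspaces $Y_x\subseteq V_x^\perp$.

By Theorem 3.4, the sum of the spaces $V_x^\perp$ is direct. So (7.1) forces $V_y^\perp=Y_y\subseteq W^\perp$. This gives $W\subseteq V_y\subseteq\Sigma_{s-1}$, a contradiction. Thus $P=P'$. ∎

*Proof of Lemma 4.6.* Start with the family supplied by Lemma 4.3. For each cone $K$ of dimension at least $d-g$, merge all labels with cone $K$ into one label, whose open set is the union of their open sets.

Since $d-g\ge1$, the cones $K$ and $-K$ are incomparable. By Property 2, their merged sets are disjoint. The result is therefore a labelled family, and Properties 1 and 3 are preserved.

At a point where at most $g$ labels were active, this remains true. At any other point, the active cones form a chain and all contain $K(z)$ for some $z\in Z$. Their dimensions lie in $\{d-g,\dots,d-1\}$. After merging, the active labels have distinct cones, and by Lemma 7.1 these cones have distinct dimensions. Hence at most $g$ labels are active. ∎
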